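\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The Query Complexity of Gaussian Variational Inference\\ for Strongly Log-Concave Targets in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

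\begin{document}
\maketitle

\begin{abstract}
Gaussian--Stein Variational Gradient Descent (Gaussian--SVGD) and other algorithms for Gaussian variational inference (GVI) access the target through its potential and the derivatives of the potential. We determine how many exact evaluations are needed. Consider strongly log-concave, log-smooth targets on $\R^d$ with known mode and condition number $\kappa\ge2$. Up to logarithmic factors, finding a Gaussian whose KL divergence to the target is within $\eps\le1$ of the minimum takes $(\kappa d+d^2)/\eps$ gradient queries, or $\kappa d/\eps$ Hessian queries. When $\kappa\le d$ it takes $d^3/\eps$ function values. The upper bounds hold in every dimension. The lower bounds hold for all adaptive randomized algorithms, provided $d\ge C\log^5(e\kappa d/\eps)$. The upper bounds are attained by Gaussian--SVGD with a matrix-valued bilinear kernel. In the first-order case it uses a new unbiased, positive semidefinite estimator of the Hessian, whose variance depends on the sum of $\kappa$ and $d$ instead of their product. As a consequence of the lower bounds, GVI can require superpolynomially more queries than sampling when the target is very ill-conditioned.
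\end{abstract}

\section{Introduction}

A basic task in Bayesian computation is to approximate a density that is known through a potential $V:\R^d\to\R$,
\[
\textstyle \rho^*(x)=Z^{-1}e^{-V(x)},\qquad Z=\int e^{-V(x)}\,dx .
\]
Gaussian variational inference (GVI) returns the Gaussian $\rho_\theta=\N(\mu,\Sigma)$ that minimizes $\KL(\rho_\theta\,\|\,\rho^*)$ \citep{opper,challis}. It accepts a bias in the hope of being cheaper than sampling. Its cost is therefore a central question, and in most applications the cost is driven by the number of evaluations of $V$ and its derivatives.

\citet{liu2023} showed that several algorithms for GVI, including those of \citet{galy} and \citet{lambert}, are instances of Stein Variational Gradient Descent (SVGD, \citealp{liuwang}) with a bilinear kernel. They called this framework Gaussian--SVGD and proved that its mean-field dynamics converges linearly for strongly log-concave, log-smooth targets. Their framework isolates two design choices. One is the kernel. The other is the estimator of the averaged Hessian $\E_{\rho_\theta}[\nabla^2V]$, for which they offer a second-order version and a first-order version based on Stein's identity. They compare the resulting algorithms numerically. This leaves the following questions.
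\begin{enumerate}[noitemsep,label=(\alph*)]
\item Is some instance of Gaussian--SVGD optimal among all algorithms for GVI?
\item How much is necessarily lost by using gradients in place of Hessians?
\item Can the linear convergence of the mean-field dynamics be turned into a query count that is logarithmic in the accuracy?
\end{enumerate}

Earlier work gives upper bounds. Let $\kappa$ be the condition number of $V$, normalize the strong convexity constant to one, and ask for squared Wasserstein distance $\eps$ to the optimal Gaussian. With Hessian queries, \citet{lambert} obtained a bound linear in $d/\eps$. \citet{diao} obtained the leading term $\kappa d/\eps$, with an additional cost polynomial in $\kappa$; see also \citet{kim2026}. With gradient queries, the guarantees for black-box variational inference of \citet{domke2023} and \citet{kim2023} are of order $\kappa^2d^2/\eps$ in the worst case under this normalization. More recently, \citet{park} studied acceleration and its limits for GVI in terms of the number of updates, and \citet{fisherrao} analyzed Fisher--Rao flows and their discretizations with exact or sampled expectations.

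Lower bounds for stochastic optimization do not answer (a)--(c). The noise in GVI is introduced by the algorithm, while the oracle is exact. An algorithm may query nearby points, fit control variates, use a quadrature rule, or look far outside the bulk of the current Gaussian. We are not aware of earlier matching upper and lower bounds in this model. We make three contributions, summarized in Table~\ref{tab:rates}. All of them concern strongly log-concave, log-smooth targets with known mode, $\kappa\ge2$, and excess KL divergence $\eps\le1$.

\begin{itemize}[leftmargin=0.2in]
\item \textbf{\textit{A nearly optimal Gaussian--SVGD}:} We give an instance of density-based Gaussian--SVGD that needs $\widetilde O(\kappa d/\eps)$ Hessian queries or $\widetilde O((\kappa d+d^2)/\eps)$ gradient queries, with no additional burn-in term (Theorem~\ref{thm:upper}). The gradient bound rests on a new estimator of a positive definite matrix from matrix--vector products (Theorem~\ref{thm:estimator}).
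\item \textbf{\textit{Matching lower bounds}:} If $d\ge C\log^5(e\kappa d/\eps)$, every adaptive randomized algorithm that queries derivatives of order at most $r\in\{0,1,2\}$ needs $\widetilde\Omega((\kappa d+d^{3-r})/\eps)$ queries (Theorem~\ref{thm:lower}). This holds even for the weaker Wasserstein criterion. In this range the answer to (a) is yes up to logarithmic factors, and the answer to (c) is no. The loss in (b) is a factor $1+d/\kappa$, again up to logarithms. In particular, gradients are as good as full Hessians once $\kappa\ge d$.
\item \textbf{\textit{A separation from sampling}:} For $\kappa=\exp(cd^{1/5})$, GVI needs $\exp(\Omega(d^{1/5}))$ Hessian queries even at accuracy $\eps=1$ (Corollary~\ref{cor:sampling}). The same targets can be sampled with polynomially many function values.
\end{itemize}

\begin{table}[t]
\centering
\caption{Number of queries for GVI, up to logarithmic factors. The earlier bounds are for squared Wasserstein error, and our upper bounds are for excess KL divergence. The lower bounds hold for both criteria when $d\ge C\log^5(e\kappa d/\eps)$.}
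\label{tab:rates}
\begin{tabular}{r|ccc}
\toprule
Oracle & Earlier bounds cited above & Upper bound [\ref{thm:upper}] & Lower bound [\ref{thm:lower}]\\
\midrule
Hessian & $\kappa d/\eps+\mathrm{poly}(\kappa)$ & $\kappa d/\eps$ & $\kappa d/\eps$\\
Gradient & $\kappa^2d^2/\eps$ & $(\kappa d+d^2)/\eps$ & $(\kappa d+d^2)/\eps$\\
Value & --- & $(\kappa d^2+d^3)/\eps$ & $(\kappa d+d^3)/\eps$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The letters $c,C$ denote positive universal constants that may change from line to line, and $z$ is a standard Gaussian vector. Throughout, $\kappa\ge2$, $0<\eps\le1$ and
\[
L:=\log(e\kappa d/\eps).
\]
The notation $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hides powers of $L$.

\paragraph*{Gaussian Variational Inference.}
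Let $\mathcal V(d,\kappa)$ be the set of $V\in\mathcal C^2(\R^d)$ with $I\preceq\nabla^2V\preceq\kappa I$ and $\nabla V(0)=0$. Any $\alpha$-strongly convex, $\alpha\kappa$-smooth $\mathcal C^2$ potential with known minimizer is brought to this form by a translation and a dilation. For $\theta=(\mu,\Sigma)$ and a factorization $\Sigma=AA^\top$, put
\[
m=\E_{\rho_\theta}[\nabla V],\qquad \Gamma=\E_{\rho_\theta}[\nabla^2V],\qquad S=A^\top\Gamma A .
\]
Up to an additive constant, $\KL(\rho_\theta\,\|\,\rho^*)=\E V(\mu+Az)-\log|\det A|$. This function has a unique minimizer $\theta^*=(\mu^*,\Sigma^*)$, characterized by $m=0$ and $S=I$ \citep{opper,lambert}. The excess KL divergence is
\[
\Delta(\theta):=\KL(\rho_\theta\,\|\,\rho^*)-\KL(\rho_{\theta^*}\,\|\,\rho^*).
\]
We use the convexity of this objective \citep{challis,domke2020} in the following form.

\begin{lemma}\label{lem:convex}
Let $V\in\mathcal C^2(\R^d)$ have a bounded Hessian with $\nabla^2V\succeq\alpha I$, $\alpha>0$. For $u\in\R^d$ and symmetric $R\succ0$, let $\theta'=(\mu+u,AR^2A^\top)$. Then
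\begin{equation}\label{eq:convex}
\Delta(\theta')\ge\Delta(\theta)+m^\top u+\tr\bigl(S(R-I)\bigr)-\log\det R+\tfrac\alpha2\bigl(|u|^2+\|A(R-I)\|_F^2\bigr).
\end{equation}
Consequently,
\begin{equation}\label{eq:sandwich}
\tfrac\alpha2\W^2(\rho_\theta,\rho_{\theta^*})\le\Delta(\theta)\le\tfrac1{2\alpha}|m|^2+\tr S-d-\log\det S .
\end{equation}
\end{lemma}

\paragraph*{The Oracle Model.}
A query of order $r$ at a point $x$ returns the exact values of $V(x),\dots,\nabla^rV(x)$. An algorithm knows $d,\kappa,\eps$. It may be randomized, may choose each query using all earlier answers, and computes exactly with real numbers.

\begin{definition}[Query complexity]
For $r\in\{0,1,2\}$, let $Q_r(d,\kappa,\eps)$ be the least $N$ for which some algorithm makes at most $N$ queries of order $r$ and, for every $V\in\mathcal V(d,\kappa)$, returns $\theta$ with $\Delta(\theta)\le\eps$ with probability at least $2/3$.
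\end{definition}

This model covers both frameworks of \citet{liu2023}. A density-based or particle-based run with $n$ points and $T$ iterations makes $nT$ queries.

\section{A Nearly Optimal Gaussian--SVGD}\label{sec:upper}

\subsection{The Kernel and the Algorithm}

We use the following bilinear kernel, which is matrix-valued in the sense of \citet{wang}:
\[
K(x,y)=I+\bigl((x-\mu)^\top\Sigma^{-1}(y-\mu)\bigr)\Sigma .
\]
Its SVGD velocity field at $\rho_\theta$ is $-m+(I-\Sigma\Gamma)(x-\mu)$, so the mean-field dynamics is
\begin{equation}\label{eq:flow}
\dot\mu_t=-m_t,\qquad \dot\Sigma_t=2\Sigma_t-2\Sigma_t\Gamma_t\Sigma_t .
\end{equation}
When $\Sigma_t$ and $\Gamma_t$ commute, this is the flow of the kernel $K_2$ in \citet{liu2023}. The covariance equation is the affine-invariant one of \citet{chen2023}, while the mean follows ordinary gradient descent. Algorithm~\ref{alg:svgd} discretizes \eqref{eq:flow} with one sample per step.

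\begin{algorithm}[ht]
\caption{Density-based Gaussian--SVGD with the kernel $K$.}\label{alg:svgd}
\begin{algorithmic}
\State $\mu_0\gets0$, \ $A_0\gets I$
\For{$t=0,\dots,2T-1$}
\State Draw $x_t\sim\N(\mu_t,A_tA_t^\top)$ and form an estimate $\widehat S_t$ of $S_t=A_t^\top\Gamma_tA_t$
\State $\mu_{t+1}\gets\mu_t-\eta\nabla V(x_t)$
\State $A_{t+1}\gets A_t\bigl((1-\eta)I+\eta\widehat S_t\bigr)^{-1}$
\EndFor
\State \Return $(\mu_t,A_tA_t^\top)$ for a uniformly random $t\in\{T,\dots,2T-1\}$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Admissible estimator]
A symmetric estimator $\widehat S$ is $\gamma$-admissible if, at every state $(\mu,A)$ with $\|A\|^2\le2$,
\[
\widehat S\succeq\tfrac12A^\top A,\qquad \E\widehat S=S,\qquad \E\widehat S^2\preceq\gamma S .
\]
\end{definition}

For $V\in\mathcal V(d,\kappa)$, the second-order estimator $A^\top\nabla^2V(x)A$ is $2\kappa$-admissible.

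\begin{theorem}[Convergence]\label{thm:conv}
There are universal constants $c_0,C_0>0$ with the following property. Let $V\in\mathcal V(d,\kappa)$, and run Algorithm~\ref{alg:svgd} with a $\gamma$-admissible estimator, $\gamma\ge2\kappa$, and
\[
\eta=\frac{c_0\,\eps}{\gamma(d+\log\kappa)},\qquad T=\Bigl\lceil\frac{C_0L}{\eta}\Bigr\rceil .
\]
Then the output satisfies $\E\Delta\le\eps$. Moreover, $\sum_{t<2T}\E\tr S_t\le CdT$.
\end{theorem}

The proof uses the Lyapunov function $\tr R-d-\log\det R$, where $R=(A^{-1}\Sigma^*A^{-\top})^{1/2}$, together with the squared error of the mean. The second moment bound is linear in $S$. This lets the convexity inequality \eqref{eq:convex} absorb the main noise term even far from the optimum, and it is the reason why no burn-in term appears.

\subsection{A New First-Order Estimator}

Suppose that a matrix $H$ with $0\prec H\preceq\kappa I$ is accessed through products $Hv$. The estimator suggested by Stein's identity is $Hzz^\top$. Its second moment is $(d+2)\|H\|_F^2$, which can be of order $\kappa d\tr H$. Algorithm~\ref{alg:nystrom} reduces this to order $(\kappa+d)\tr H$. It builds nested Nystr\"om approximations of $H$, stops at a random rank, and reweights the increments.

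\begin{algorithm}[ht]
\caption{Randomly truncated Nystr\"om estimator of $H\succ0$.}\label{alg:nystrom}
\begin{algorithmic}
\State Draw independent standard Gaussian vectors $g_1,\dots,g_4$ and $v_1,\dots,v_d$
\State $\hat t\gets\frac14\sum_{i=1}^4g_i^\top Hg_i$, \quad $w\gets d/(d+\hat t\,)$, \quad $p_k\gets1/(1+(k-1)w)$ for $1\le k\le d$
\State Draw $n\in\{1,\dots,d\}$, independently of the $v_k$, with $\Prob(n\ge k\mid w)=p_k$
\State $N_0\gets0$, \quad $N_k\gets H\Omega_k(\Omega_k^\top H\Omega_k)^{-1}\Omega_k^\top H$ for $k\le n$, where $\Omega_k=[v_1,\dots,v_k]$
\State \Return $\widehat H=\sum_{k=1}^n(N_k-N_{k-1})/p_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Nystr\"om estimator]\label{thm:estimator}
For every $d\times d$ matrix $H\succ0$, the output of Algorithm~\ref{alg:nystrom} satisfies
\[
0\preceq\widehat H\preceq dH,\qquad \E\widehat H=H,\qquad \E\widehat H^2\preceq H^2+6dH .
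\]
The expected number of products with $H$ is at most $5+(1+\log d)(1+\tr H/d)$.
\end{theorem}

In Algorithm~\ref{alg:svgd} we take
\begin{equation}\label{eq:firstorder}
\widehat S=\tfrac12A^\top A+\widehat H,\qquad H=A^\top\bigl(\nabla^2V(x)-\tfrac12I\bigr)A .
\end{equation}
This estimator is $(2\kappa+6d)$-admissible. By the last assertion of Theorem~\ref{thm:conv}, it uses $O(\log(ed))$ Hessian--vector products per iteration on average. Replacing these products by differences of gradients gives the following bounds.

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $d\ge1$, $\kappa\ge2$ and $0<\eps\le1$,
\[
Q_2\le CL^2\,\frac{\kappa d}{\eps},\qquad Q_1\le CL^3\,\frac{\kappa d+d^2}{\eps},\qquad Q_0\le CL^3\,\frac{\kappa d^2+d^3}{\eps}.
\]
\end{theorem}

No modulus of continuity is assumed for $\nabla^2V$. The proof therefore takes finite differences at a random and very small scale, which relies on exact arithmetic. With automatic differentiation this step is unnecessary, since a Hessian--vector product costs a constant multiple of a gradient \citep{pearlmutter}.

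\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge2$, $0<\eps\le1$, $d\ge CL^5$ and $r\in\{0,1,2\}$. Suppose that an algorithm makes at most $N$ queries of order $r$ and, for every $V\in\mathcal V(d,\kappa)$, returns $\theta$ with $\W^2(\rho_\theta,\rho_{\theta^*})\le2\eps$ with probability at least $2/3$. Then
\[
N\ge\frac{c}{L^8}\cdot\frac{\kappa d+d^{3-r}}{\eps}.
\]
By \eqref{eq:sandwich}, the same bound holds for $Q_r(d,\kappa,\eps)$.
\end{theorem}

The two terms come from two families of smooth potentials. In both, the optimal precision matrix is close to $I+B$, where $B$ has independent random signs above the diagonal and $\|B\|_F^2$ is of order $\eps$. A successful algorithm has to recover most of these $\binom d2$ signs.

\paragraph*{Masking by a Gaussian Field.}
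In the first family, every entry of $B$ is masked by an independent stationary Gaussian field. The fields nearly average out under a Gaussian measure, so they barely move the optimum. They are analytic, and one might hope to cancel them by querying nearby points. An interpolation inequality (Lemma~\ref{lem:interp}) shows that this gives no advantage. Wherever the queries are placed, each real number returned by the oracle carries $\widetilde O(\eps/d)$ units of information about the signs. Hence $\widetilde\Omega(d^3/\eps)$ numbers are needed, and a query of order $r$ returns $O(d^r)$ of them.

\paragraph*{Curvature on Hidden Facets.}
In the second family, a constant fraction of the averaged Hessian comes from a large random collection of ridge functions. Each has curvature about $\kappa$ on a distant half-space and vanishes elsewhere. The distribution of their directions encodes $B$, and about $d^2/\eps$ directions must be seen in order to learn it. A query in the bulk meets only $\widetilde O(d/\kappa)$ new half-spaces on average. Outside the bulk, the ridge functions are hidden behind a fixed convex wall.

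\medskip
Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the main result.

\begin{corollary}[Query complexity of GVI]
If $\kappa\ge2$, $0<\eps\le1$ and $d\ge CL^5$, then
\[
Q_2=\widetilde\Theta\Bigl(\frac{\kappa d}{\eps}\Bigr),\qquad Q_1=\widetilde\Theta\Bigl(\frac{\kappa d+d^2}{\eps}\Bigr).
\]
If in addition $\kappa\le d$, then $Q_0=\widetilde\Theta(d^3/\eps)$.
\end{corollary}

Taking $\eps=1$ and $\log\kappa$ equal to a small multiple of $d^{1/5}$ in Theorem~\ref{thm:lower} gives the next statement.

\begin{corollary}[Very ill-conditioned targets]\label{cor:sampling}
There is $c>0$ such that, for all large $d$ and $\kappa=\exp(cd^{1/5})$, we have $Q_2(d,\kappa,1)\ge\exp(cd^{1/5}/2)$.
\end{corollary}

By comparison, any target in $\mathcal V(d,\kappa)$ can be sampled to constant total variation error with $\mathrm{poly}(d,\log\kappa)$ function values \citep{lovasz}. There is also a gap for $\kappa=2$. One sample then costs $\widetilde O(\sqrt d)$ first-order queries \citep{altschuler}, and even $d^{o(1)}$ by a recent preprint \citep{openai}, while GVI at constant accuracy costs $\widetilde\Theta(d^2)$. Such a cost does not arise for Gaussian targets, which are determined by $d+1$ gradients.

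\section{Discussion}

\paragraph*{Other Related Works.}
Query lower bounds for log-concave targets have been proved for sampling \citep{chewi} and for normalizing constants \citep{ge}. Several ingredients of our proofs have precedents. Algorithm~\ref{alg:nystrom} combines sequential Nystr\"om approximation, as in randomly pivoted Cholesky \citep{rpchol}, with unbiased random truncation \citep{rhee}. Low-rank approximation is also the source of the variance reduction in Hutch++ \citep{hutchpp}. Choosing a scale at which a Lipschitz map is nearly affine is an idea from quantitative differentiation \citep{dorronsoro}. Lemma~\ref{lem:interp} is a vector-valued version, with derivative data, of the variant of the Schur product theorem due to \citet{vybiral}, which \citet{hinrichs} applied to quadrature. The hidden facets resemble the random polytopes of \citet{nazarov}. A wall that hides information from distant queries was used by \citet{bubeck} in parallel optimization.

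\paragraph*{Remaining Regimes.}
For value queries with $\kappa>d$, our two bounds differ by a factor of at most $d$, apart from logarithms. We also do not determine the complexity when $\log(\kappa/\eps)$ exceeds a constant multiple of $d^{1/5}$. Some restriction of this kind is to be expected, because deterministic quadrature can improve on the Monte Carlo rate when $d$ is fixed and $\eps\to0$.

\paragraph*{Particle-Based Algorithms.}
Our lower bounds apply to particle-based Gaussian--SVGD, but our upper bounds use fresh samples at each step. It is open whether a scheme that keeps its particles can attain the first-order bound.

\section{Conclusion}

For strongly log-concave, log-smooth targets with $d\ge CL^5$, we determined the gradient and Hessian query complexities of GVI up to logarithmic factors, jointly in the dimension, the condition number and the accuracy. Both are attained by Gaussian--SVGD with one bilinear kernel and a suitable estimator of the averaged Hessian. In this range, a substantially faster algorithm must use structure in the target beyond bounds on its Hessian.

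\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $X=\mu+Az$ and $Y=u+A(R-I)z$, so that $X+Y\sim\rho_{\theta'}$. Strong convexity gives $V(X+Y)\ge V(X)+\nabla V(X)^\top Y+\frac\alpha2|Y|^2$. Gaussian integration by parts gives $\E[A^\top\nabla V(X)z^\top]=S$. Taking expectations and adding the change $-\log\det R$ of the entropy term proves \eqref{eq:convex}.

Every nondegenerate Gaussian has the form $\rho_{\theta'}$. Apply \eqref{eq:convex} with base point $\theta^*$, where $m=0$ and $S=I$. Since $\tr(R-I)\ge\log\det R$ and $(X,X+Y)$ is a coupling, we get the first inequality in \eqref{eq:sandwich}. For the second, take $\theta'=\theta^*$, drop the term $\|A(R-I)\|_F^2$, and minimize the right side over $u$ and $R$. The minimum is attained at $u=-m/\alpha$ and $R=S^{-1}$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

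In this appendix $V\in\mathcal V(d,\kappa)$.

\begin{lemma}\label{lem:trace}
If $\|A\|^2\le2$, then $\tr S\le7d+C(d+\log\kappa)\Delta(\theta)$.
\end{lemma}

\begin{proof}
We may assume $\tr S\ge d$. Let $f(z)=\tr(A^\top\nabla^2V(\mu+Az)A)$, so that $0\le f\le2\kappa d$ and $\E f(z)=\tr S$. Put $a=2d+4\log(2\kappa)$. Then $\Prob(|z|^2>a)\le2^{d/2}e^{-a/4}\le1/(2\kappa)$, and hence $\E[f(z)1_{|z|^2\le a}]\ge\tr S-d$.

Let $s_0=1-1/(2a)\ge3/4$ and $s\in[s_0,1]$. Then $s^{-2}-1\le2/a$. On the ball $|z|^2\le a$, the density of $\N(0,s^2I)$ is therefore at least $e^{-1}$ times that of $\N(0,I)$. Integration by parts now gives
\[
\frac{d}{ds}\Delta(\mu,s^2\Sigma)=s\,\E f(sz)-\frac ds\ge\frac{\tr S-d}{4}-\frac{4d}{3}.
\]
Integrating over $[s_0,1]$ and using $\Delta(\mu,s_0^2\Sigma)\ge0$ yields $\tr S\le7d+8a\Delta(\theta)$.
\end{proof}

Let $\eta$ be as in Theorem~\ref{thm:conv} and put $\delta=\eta\gamma/2$. Then $\eta\le\eta\kappa\le\delta\le c_0$. For a state $(\mu,A)$ define
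\[
u=\mu^*-\mu,\quad R=(A^{-1}\Sigma^*A^{-\top})^{1/2},\quad D=\tr R-d-\log\det R,\quad \Phi=\tfrac{1+\delta}{2}|u|^2+D .
\]
We have $D\ge0$. The inequality $\log s\le s/2$ gives
\begin{equation}\label{eq:trR}
\tr R\le2D+2d .
\end{equation}
Write $M=(1-\eta)I+\eta\widehat S$, and mark quantities after one step by a subscript $+$.

\begin{lemma}[One step]\label{lem:step}
Let $c_0$ be small enough and $\|A\|^2\le2$. If $\widehat S\succeq\frac12A^\top A$, then $\|A_+\|^2\le2$. If $\widehat S$ is $\gamma$-admissible, then
\[
\E\Phi_+\le\bigl(1-\tfrac34\eta\bigr)\Phi-\tfrac12\eta\Delta+\tfrac1{16}\eta\eps,\qquad \E\log\det M\ge\eta\bigl(\tfrac12\tr S-\tfrac32d\bigr).
\]
\end{lemma}

\begin{proof}
Let $P=\frac12A^\top A\preceq I$. Then $M^2\succeq2M-I\succeq(1-2\eta)I+2\eta P\succeq P$. Thus $\frac12A_+^\top A_+=M^{-1}PM^{-1}\preceq I$, which is the first claim.

Write $M=I+\eta G$ with $G=\widehat S-I$. Admissibility gives $\E G^2\preceq\gamma S+I$. Since $\eta G\succeq-\frac12I$ and $\log(1+s)\ge s-s^2$ for $s\ge-\frac12$,
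\begin{equation}\label{eq:logdet}
\E\log\det M\ge\eta(\tr S-d)-\eta^2(\gamma\tr S+d).
\end{equation}
This implies the last claim.

Next, $R_+^2=MR^2M$. Hence $\log\det R_+=\log\det R+\log\det M$, and
\[
\tr R_+=\|MR\|_*\le\tfrac12\|MR^{1/2}\|_F^2+\tfrac12\|R^{1/2}\|_F^2=\tr R+\eta\tr(RG)+\tfrac12\eta^2\tr(RG^2).
\]
Let $Y=\tr((R-I)(S-I))$, so that $\tr(RS)=Y+\tr R+\tr S-d$. Together with \eqref{eq:logdet}, this gives
\begin{align*}
\E D_+&\le D+\eta Y+\eta\delta\tr(RS)+\tfrac12\eta^2\tr R+2\eta\delta\tr S+\eta^2d\\
&\le D+\eta(1+\delta)Y+2\eta\delta\tr R+3\eta\delta\tr S .
\end{align*}

For the mean, the Gaussian Poincar\'e inequality gives
\[
\E|\nabla V(x)|^2\le|m|^2+\E\|\nabla^2V(x)A\|_F^2\le|m|^2+\kappa\tr S .
\]
Also $|m|^2\le2\kappa\Delta$, because $\Delta$ is nonnegative and $\kappa$-smooth in $\mu$. Therefore
\[
\tfrac12\E|u_+|^2\le\tfrac12|u|^2+\eta\,m^\top u+\eta\delta\Delta+\tfrac12\eta\delta\tr S .
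\]
Combining the two estimates,
\[
\E\Phi_+\le\Phi+\eta(1+\delta)(m^\top u+Y)+2\eta\delta\Delta+2\eta\delta\tr R+4\eta\delta\tr S .
\]
Inequality \eqref{eq:convex} with $\theta'=\theta^*$ gives $m^\top u+Y\le-\Delta-\frac12|u|^2-D$. Hence $(1+\delta)(m^\top u+Y)\le-\Delta-\Phi$. By \eqref{eq:trR} and Lemma~\ref{lem:trace},
\[
\E\Phi_+\le(1-\eta+4\eta\delta)\Phi-\eta\bigl(1-C\delta(d+\log\kappa)\bigr)\Delta+32\eta\delta d .
\]
Since $\delta(d+\log\kappa)=c_0\eps/2$, the claim follows for small $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By induction, $\|A_t\|^2\le2$ for all $t$. We use Lemma~\ref{lem:step} only through the weaker inequalities
\begin{equation}\label{eq:weak}
\E_t\Phi_{t+1}\le\bigl(1-\tfrac12\eta\bigr)\Phi_t-\tfrac12\eta\Delta_t+\tfrac18\eta\eps,\qquad \E_t\log\det M_t\ge\eta\bigl(\tfrac12\tr S_t-2d\bigr),
\end{equation}
where $\E_t$ is the expectation given the past.

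The optimality conditions give $\kappa^{-1}I\preceq\Sigma^*\preceq I$. For $X\sim\rho_{\theta^*}$ they also give $\E|X|^2\le\E[X^\top\nabla V(X)]=d$. So $|\mu^*|^2\le d$ and $\Phi_0\le d+\frac d2\log\kappa$. By \eqref{eq:weak}, $\E\Phi_t\le e^{-\eta t/2}\Phi_0+\eps/4$. For large $C_0$ this is at most $\eps/2$ when $t\ge T$. Summing \eqref{eq:weak} over $T\le t<2T$,
\[
\frac1T\sum_{t=T}^{2T-1}\E\Delta_t\le\frac{2\E\Phi_T}{\eta T}+\frac\eps4\le\eps .
\]
Finally, by \eqref{eq:trR},
\[
\sum_{t<2T}\log\det M_t=\log\det R_{2T}-\log\det R_0\le2\Phi_{2T}+2d+\tfrac d2\log\kappa .
\]
The second inequality in \eqref{eq:weak} then gives $\sum_{t<2T}\E\tr S_t\le8dT+CdL/\eta\le CdT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
Define $N_k$ for all $k\le d$. Then $N_k=H^{1/2}\Pi_kH^{1/2}$, where $\Pi_k$ projects orthogonally onto the span of $H^{1/2}v_1,\dots,H^{1/2}v_k$. Almost surely $N_d=H$. Put $E_k=H-N_k\succeq0$. One Gram--Schmidt step shows that
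\[
Y_k:=N_k-N_{k-1}=\frac{E_{k-1}v_kv_k^\top E_{k-1}}{v_k^\top E_{k-1}v_k}\succeq0 .
\]
Since $1\le1/p_k\le d$, we have $0\preceq\widehat H\preceq dH$.

Condition on $w$ and on all the $v_k$. The conditional mean of $\widehat H$ is $\sum_kY_k=H$. Its conditional second moment is
\begin{equation}\label{eq:second}
\sum_{j,k}\frac{Y_jY_k}{p_{\min(j,k)}}=\sum_{j,k}\bigl(1+(\min(j,k)-1)w\bigr)Y_jY_k=H^2+w\sum_{l=1}^{d-1}E_l^2,
\end{equation}
because $E_l=\sum_{k>l}Y_k$.

Now fix $l<d$, condition on $v_1,\dots,v_l$, and work in an eigenbasis of $E_l$ with eigenvalues $\lambda_i$. By sign symmetry, the conditional mean of $Y_{l+1}$ is diagonal. By Cauchy--Schwarz, its $i$-th entry is
\[
\E\Bigl[\frac{\lambda_i^2z_i^2}{z^\top E_lz}\Bigr]\ge\frac{\lambda_i^2}{\E[z_i^2\,z^\top E_lz]}=\frac{\lambda_i^2}{\tr E_l+2\lambda_i}\ge\frac{\lambda_i^2}{3\tr H}.
\]
It follows that $\sum_l\E E_l^2\preceq3\tr(H)\sum_l\E Y_{l+1}\preceq3\tr(H)H$.

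The variable $\hat t/\tr H$ is a convex combination of variables distributed as $\chi_4^2/4$. By Jensen's inequality, $\E[\tr H/\hat t\,]\le\E[4/\chi^2_4]=2$, so $\tr(H)\,\E w\le2d$. As $w$ is independent of the $v_k$, \eqref{eq:second} gives $\E\widehat H^2\preceq H^2+6dH$.

The algorithm uses $4+n$ products. We have $\E[n\mid w]=\sum_kp_k\le1+(1+\log d)/w$ and $\E[1/w]=1+\tr H/d$.
\end{proof}

Let $P_sf(x)=\E f(e^{-s}x+\sqrt{1-e^{-2s}}\,z)$ be the Ornstein--Uhlenbeck semigroup.

\begin{lemma}[Finite differences at a random scale]\label{lem:scale}
Let $W\in\mathcal C^2(\R^d)$, $H=\nabla^2W$ and $\|H\|\le\beta$ everywhere. For an integer $J\ge2$, let $j$ be uniform on $\{1,\dots,J\}$ and independent of $z$. Put $s_j=J^{-4j}$ and $h_j=J^{-2j-1}$. Then for every unit vector $v$,
\[
\E\Bigl|\frac{\nabla W(z+h_jv)-\nabla W(z)}{h_j}-(P_{s_j}H)(z)v\Bigr|\le C\beta\sqrt{d/J}.
\]
\end{lemma}

\begin{proof}
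Write $h=h_j$, $s=s_j$ and $s'=s_{j+1}$, so that $\sqrt{s'}/h=h/\sqrt s=1/J$. We have $|P_{s'}\nabla W(x)-\nabla W(x)|\le\beta(s'|x|+\sqrt{2s'd})$. Replacing $\nabla W$ by $P_{s'}\nabla W$ therefore changes the difference quotient by at most $C\beta\sqrt d/J$ in expectation. The new quotient equals
\[
e^{-s'}\int_0^1(P_{s'}H)(z+ahv)\,v\,da .
\]
Dropping the factor $e^{-s'}$ costs at most $\beta/J$.

By Cauchy--Schwarz and $h\le1$, replacing $P_{s'}H$ by $P_sH$ in the integral costs at most $C(\E\|(P_{s'}H-P_sH)(z)\|_F^2)^{1/2}$. For every $k\ge0$ we have $\sum_j(e^{-ks_{j+1}}-e^{-ks_j})^2\le1$. The Hermite expansion of $H$ thus gives
\[
\sum_{j=1}^J\E\|(P_{s_{j+1}}H-P_{s_j}H)(z)\|_F^2\le\E\|H(z)\|_F^2\le\beta^2d .
\]
The cost of this replacement, averaged over $j$, is at most $C\beta\sqrt{d/J}$. Finally, $P_sH$ is $(\beta/\sqrt s)$-Lipschitz in spectral norm. Replacing $z+ahv$ by $z$ costs at most $\beta/J$.
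\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
It suffices to obtain $\E\Delta\le\eps$ with the stated number of queries in expectation. Indeed, we may then use accuracy $\eps/6$, stop at six times the bound on the expected cost, and apply Markov's inequality twice.

\textbf{Step I. Hessians.} Apply Theorem~\ref{thm:conv} with $\gamma=2\kappa$. The cost is $2T\le C\kappa(d+\log\kappa)L/\eps\le CL^2\kappa d/\eps$.

\textbf{Step II. Hessian--vector products.} Consider \eqref{eq:firstorder} and put $H_0=\frac12A^\top A+H$. Then $H\preceq H_0\preceq2\kappa I$ and $\E H_0=S$. By Theorem~\ref{thm:estimator},
\[
\E[\widehat S^2\mid H]=H_0^2+\E[\widehat H^2\mid H]-H^2\preceq(2\kappa+6d)H_0 .
\]
So the estimator is admissible with $\gamma=2\kappa+6d$. By Theorems~\ref{thm:conv} and~\ref{thm:estimator}, the expected number of gradients and products is at most $CT\log(ed)\le CL^3(\kappa d+d^2)/\eps$. This argument uses only two properties of the random matrix $H$:
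\begin{equation}\label{eq:Hprops}
\tfrac12A^\top A\preceq H\preceq(\kappa-\tfrac12)A^\top A,\qquad \E H=S-\tfrac12A^\top A .
\end{equation}

\textbf{Step III. Gradients.} At the state $(\mu,A)$, let $W(z)=V(\mu+Az)-\frac14|\mu+Az|^2$. Draw $(z,j)$ as in Lemma~\ref{lem:scale}. The matrix $H=(P_{s_j}\nabla^2W)(z)$ satisfies \eqref{eq:Hprops}, because $P_s$ is an average and preserves Gaussian means. Call the estimator built from exact products with this $H$ the \emph{ideal} one. It is admissible, so Lemma~\ref{lem:step} applies to it.

The ideal estimator depends on $H$ only through products with at most $d+4$ unit vectors, which are independent of $(z,j)$. These are the $g_i/|g_i|$ and the Gram--Schmidt vectors of $v_1,\dots,v_d$. If $O_k$ contains the first $k$ Gram--Schmidt vectors and $Z_k=HO_k$, then $N_k=Z_k(O_k^\top Z_k)^{-1}Z_k^\top$.

The \emph{actual} estimator uses these formulas with the difference quotients of Lemma~\ref{lem:scale} in place of the products. It replaces $\hat t$ by its positive part, symmetrizes $\widehat H$, and clips the spectrum of $\widehat H$ to $[0,2\kappa d]$. It returns $\widehat H=0$ if a required inverse does not exist. These modifications leave the ideal estimator unchanged. They ensure $\widehat S\succeq\frac12A^\top A$ and $M\preceq(1+2\kappa d)I$. So throughout the actual run,
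\[
(1+2\kappa d)^{-4T}I\preceq A_t^\top A_t\preceq2I .
\]
Thus $A$, $\Sigma^*$ and $H$ lie in compact sets of invertible matrices that depend only on $d,\kappa,\eps$.

Couple the two estimators by using the same Gaussian vectors, and the same uniform variable to draw $n$. The $p_k$ are Lipschitz functions of $\hat t\ge0$. The $N_k$ are uniformly continuous functions of $Z_k$ near the exact data. By Lemma~\ref{lem:scale}, as $J\to\infty$ the two values of $n$ agree with probability tending to one, and the difference of the two outputs tends to zero in probability. Both limits are uniform in $V$ and in the state.

On the compact sets above, $D_+$ and $\log\det M$ are bounded and uniformly continuous functions of $\widehat H$. So for $J$ large enough in terms of $d,\kappa,\eps$, the actual step satisfies \eqref{eq:weak}. Since $n\le d$, we can also ensure that its expected number of products exceeds the ideal one by at most one. The proof of Theorem~\ref{thm:conv} used only \eqref{eq:weak}, and each product now costs one further gradient. This proves the bound on $Q_1$.

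\textbf{Step IV. Values.} Since $\|\nabla^2V\|\le\kappa$, forward differences from $d+1$ values approximate $\nabla V$ to any prescribed accuracy, uniformly in $x$ and $V$. With $J$ fixed, this adds an arbitrarily small error to the difference quotients in Step III. It also adds an error $e$ to the mean update, with $|e|\le\xi$ for an arbitrarily small $\xi\le1$. We have $|u_++e|^2\le(1+\xi)|u_+|^2+2\xi$. The slack between Lemma~\ref{lem:step} and \eqref{eq:weak} absorbs both errors. This proves the bound on $Q_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

By a dilation we may work with the class $\mathcal V'(d,\kappa)$ of potentials with $\nabla V(0)=0$ and $\frac34I\preceq\nabla^2V\preceq\frac34\kappa I$. An output $\theta$ is then \emph{successful} if $\frac34\W^2(\rho_\theta,\rho_{\theta^*})\le2\eps$. We call a distribution on $\mathcal V'(d,\kappa)$ \emph{$N$-hard} if every algorithm with at most $N$ queries succeeds with probability less than $0.65$ on a potential drawn from it.

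We first treat small $\eps$. Until the proof of Theorem~\ref{thm:lower}, $L$ denotes any number such that
\begin{equation}\label{eq:standing}
L\ge\log(e\kappa d/\eps),\qquad d\ge C_1L^3,\qquad \eps\le c_1L^{-2}.
\end{equation}
Here $c_1$ is a sufficiently small universal constant and $C_1$ is a sufficiently large one. Fix a smooth nondecreasing function $\zeta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The covering bounds and the Hoeffding, Hanson--Wright and Sudakov--Fernique inequalities used below can be found in \citet{vershynin}.

\subsection{Reduction to Recovering Signs}

Let $\mathcal E$ be the set of pairs $e=(i,j)$ with $1\le i<j\le d$. Let $\Xi$ be a symmetric matrix with zero diagonal and entries $\Xi_e\in\{\pm1\}$, and let $\Xi^e$ be obtained by flipping the sign $e$. Put
\[
\omega=100\sqrt\eps,\qquad b=\frac{\omega}{\sqrt{d(d-1)}},\qquad B=b\,\Xi,\qquad \Sigma_\Xi=(I+B)^{-1}.
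\]
Then $\|B\|\le\|B\|_F=\omega\le100\sqrt{c_1}/L$. In particular, $\omega\le1/100$.

\begin{lemma}\label{lem:assouad}
Suppose that for each $\Xi$ we are given a random smooth potential $V$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item With probability at least $0.98$, $V\in\mathcal V'(d,\kappa)$ and its moments under $\N(0,\Sigma_\Xi)$ satisfy
\begin{equation}\label{eq:moments}
|m|+\|\Gamma-I-B\|_F\le\omega/100 .
\end{equation}
\item For every deterministic algorithm with $N$ queries, the laws $\mathsf P_\Xi$ of the answers satisfy, for every $\Xi$,
\[
\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\KL(\mathsf P_\Xi\,\|\,\mathsf P_{\Xi^e})\le\frac1{50}.
\]
\end{enumerate}
Then there is an $N$-hard distribution.
\end{lemma}

\begin{proof}
Draw $\Xi$ uniformly, then draw $V$, and condition on the event in (i). Suppose that an algorithm succeeds with probability at least $0.65$ under this law. By fixing its seed we may assume that it is deterministic. We extend it arbitrarily to potentials outside the class. Without the conditioning, success and the event in (i) occur together with probability at least $0.63$.

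Suppose that both occur. Use \eqref{eq:sandwich} with $\alpha=3/4$, together with $s-1-\log s\le(s-1)^2$ for $s\ge1/2$. By \eqref{eq:moments}, the Wasserstein distance from $\N(0,\Sigma_\Xi)$ to $\rho_{\theta^*}$ is at most $\omega/50$. The output $\N(\widehat\mu,\widehat\Sigma)$ is also within $\omega/50$ of $\rho_{\theta^*}$. So there is a coupling of $X\sim\N(0,\Sigma_\Xi)$ and $X+Y\sim\N(0,\widehat\Sigma)$ with $\E|Y|^2\le(\omega/25)^2$. By Bessel's inequality,
\[
\|\widehat\Sigma-\Sigma_\Xi\|_F\le2\|\Sigma_\Xi\|^{1/2}(\E|Y|^2)^{1/2}+\E|Y|^2\le0.085\,\omega .
\]
Also $\|\Sigma_\Xi-(I-B)\|_F\le\omega^2/(1-\omega)\le0.015\,\omega$. Hence $\|I-\widehat\Sigma-B\|_F\le\omega/10$. The signs of the entries of $I-\widehat\Sigma$ then agree with $\Xi$ on at least $99\%$ of the pairs. Overall, the expected fraction of wrong signs is at most $0.37+0.01=0.38$.

On the other hand, Assouad's argument applies. A test between $\Xi$ and $\Xi^e$ has average error at least $\frac12(1-\mathrm{TV}(\mathsf P_\Xi,\mathsf P_{\Xi^e}))$. By (ii) and the inequalities of Pinsker and Jensen, the expected fraction of wrong signs is at least $\frac12(1-\frac1{10})=0.45$. This is a contradiction.
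\end{proof}

\subsection{Masking by a Gaussian Field}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $\mathcal K$ be a real Hilbert space. Let $q:\R^d\to\R^{\mathcal E}$ and $\psi:\R^d\to\mathcal K$ be smooth, with $|\psi(x)|=1$ for all $x$. Put $f=q\otimes\psi\otimes\psi$. For any points $x_1,\dots,x_N$ there are vectors $u_e\in\R^{\mathcal E}\otimes\mathcal K\otimes\mathcal K$, $e\in\mathcal E$, such that $\langle u_e,f(\cdot)\rangle$ and $q_e$ have the same derivatives of order at most $r$ at every $x_k$, and
\[
\sum_{e\in\mathcal E}|u_e|^2\le N\binom{d+r}{r}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $\R^{\mathcal E}\otimes\mathcal K$ onto the span of the partial derivatives of $q\otimes\psi$ of order at most $r$ at $x_1,\dots,x_N$. Let $\mathbf e_e$ be the standard basis of $\R^{\mathcal E}$. Define $u_e$ by
\[
\langle u_e,a\otimes a'\rangle=\langle\Pi a,\mathbf e_e\otimes a'\rangle,\qquad a\in\R^{\mathcal E}\otimes\mathcal K,\quad a'\in\mathcal K .
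\]
Summing squares over orthonormal bases gives $\sum_e|u_e|^2=\|\Pi\|_F^2=\operatorname{rank}\Pi\le N\binom{d+r}r$. Since $|\psi|=1$,
\[
q_e(x)-\langle u_e,f(x)\rangle=\bigl\langle(I-\Pi)(q(x)\otimes\psi(x)),\ \mathbf e_e\otimes\psi(x)\bigr\rangle .
\]
The first factor vanishes to order $r$ at each $x_k$. By the Leibniz rule, so does the inner product.
\end{proof}

\begin{proposition}\label{prop:field}
Under \eqref{eq:standing}, for queries of order $r\in\{0,1,2\}$ there is an $N$-hard distribution whenever $N\le cd^{3-r}/(L^3\eps)$.
\end{proposition}

\begin{proof}
Let $q(x)=(x_ix_j)_{i<j}$ and $\ell=12L$. Let $\psi(x)$ be the function $g\mapsto(\cos(g^\top x),\sin(g^\top x))$ in $\mathcal K=L^2(\N(0,\frac\ell dI);\R^2)$. Then $\langle\psi(x),\psi(x')\rangle=\exp(-\ell|x-x'|^2/(2d))$. Let $f=q\otimes\psi\otimes\psi$, and let $\mathsf Z$ be an isonormal Gaussian process on $\R^{\mathcal E}\otimes\mathcal K\otimes\mathcal K$. The field $\mathsf Z(f(x))$ has a smooth version, whose derivatives are obtained by differentiating $f$. Define
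\[
Y(x)=b\sum_e\Xi_eq_e(x)+\nu\,\mathsf Z(f(x)),\qquad V(x)=\tfrac12|x|^2+\chi(x)Y(x),
\]
where $\chi(x)=1-\zeta(|x|^2/d-2)$ and $\nu=c_2\ell^{-3/2}d^{-1/2}$ for a small constant $c_2$. The first term of $Y$ equals $\frac12x^\top Bx$. We check the conditions of Lemma~\ref{lem:assouad}.

\textbf{Step I. Curvature.} Clearly $\nabla V(0)=0$. The Hessian of $\frac12\chi(x)x^\top Bx$ has norm at most $C\omega\le1/8$. For the noise, let $F(y)=d^{-1}(\chi f)(\sqrt d\,y)$, which is supported in $|y|\le2$. Its derivatives of order $k\le3$ along unit vectors have norm at most $C\ell^{k/2}$. The second derivative of $\nu\chi\mathsf Z(f)$ at $\sqrt d\,y$ along $v$ is $\nu\mathsf Z(\partial_v^2F(y))$. The map $(y,v)\mapsto\partial_v^2F(y)$ is $C\ell^{3/2}$-Lipschitz on $\{|y|\le2,\ |v|\le1\}$ and vanishes at $v=0$. The Sudakov--Fernique inequality gives
\[
\E\sup_{y,v}|\nu\mathsf Z(\partial_v^2F(y))|\le C\nu\ell^{3/2}\sqrt d=Cc_2 .
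\]
For small $c_2$, the supremum is at most $1/8$ with probability $0.99$. In that case $\frac34I\preceq\nabla^2V\preceq\frac54I$, so $V\in\mathcal V'(d,\kappa)$.

\textbf{Step II. Moments.} Let $X,X'\sim\N(0,\Sigma_\Xi)$ be independent. The function $\frac12x^\top(I+B)x$ has moments $m=0$ and $\Gamma=I+B$. Since $\Prob(|X|^2>2d)\le e^{-cd}$, the cutoff of the signal changes them by at most $C\omega\sqrt d\,e^{-cd/2}$.

By integration by parts, the noise contributes $\nu\,\E_X[\chi(X)\mathsf Z(f(X))p(X)]$ to the pair $(m,\Gamma)$. Here $p(x)=(\Sigma_\Xi^{-1}x,\ \Sigma_\Xi^{-1}xx^\top\Sigma_\Xi^{-1}-\Sigma_\Xi^{-1})$. On the support of $\chi$, both $p$ and $q$ have norm at most $Cd$. Using $2\Sigma_\Xi\succeq I$ and $2\ell\le d$, the expected squared norm of the contribution is at most
\[
Cd^4\,\E e^{-\ell|X-X'|^2/d}\le Cd^4(1+2\ell/d)^{-d/2}\le Cd^4e^{-6L}\le C\eps/d^2 .
\]
As $d$ is large, \eqref{eq:moments} holds with probability at least $0.99$.

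\textbf{Step III. Information.} At each query point, reveal the partial derivatives of $Y$ of order at most $r$, one at a time. They determine the answer of the oracle. This produces scalars $\mathsf L_1Y,\dots,\mathsf L_nY$ with $n=N\binom{d+r}{r}$, where each linear functional $\mathsf L_k$ depends only on the earlier scalars.

Apply Gram--Schmidt to the vectors $\mathsf L_kf$. This gives functionals $\mathsf L_k'=\mathsf L_k-\sum_{j<k}c_{kj}\mathsf L_j$, determined by the past, such that the vectors $f_k=\mathsf L_k'f$ are orthogonal. By induction on $k$, given the past, $\mathsf Z$ is still isonormal on the orthogonal complement of $f_1,\dots,f_{k-1}$. So the conditional law of $\mathsf L_k'Y$ is
\[
\textstyle\N\bigl(b\sum_e\Xi_e\mathsf L_k'q_e,\ \nu^2|f_k|^2\bigr).
\]
For each realized sequence of queries, Lemma~\ref{lem:interp} gives $\mathsf L_k'q_e=\langle u_e,f_k\rangle$ for all $k$ and $e$. In particular, a step with $f_k=0$ has the same conditional law under every $\Xi$. The chain rule for KL divergence gives
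\[
\sum_e\KL(\mathsf P_\Xi\,\|\,\mathsf P_{\Xi^e})\le\frac{2b^2}{\nu^2}\,\E_\Xi\sum_e\sum_{k:f_k\ne0}\frac{(\mathsf L_k'q_e)^2}{|f_k|^2}\le\frac{2b^2n}{\nu^2}.
\]
The last step is Bessel's inequality, applied pathwise, followed by $\sum_e|u_e|^2\le n$. After division by $|\mathcal E|$, the right side is at most $CN\eps L^3/d^{3-r}$. This is at most $1/50$ for small $c$.
\end{proof}

\subsection{Curvature on Hidden Facets}

\begin{proposition}\label{prop:facets}
There is a universal constant $C_2$ such that, under \eqref{eq:standing} and for $\kappa\ge C_2L^5$, there is an $N$-hard distribution whenever $N\le c\kappa d/(L^6\eps)$. This holds for queries of any order.
\end{proposition}

\begin{proof}
Put $\lambda=\kappa/(C_2L^5)\ge1$ and $\tau=2\sqrt L$. By \eqref{eq:standing} we may assume $\omega\le1/(8\tau^2)$.

\textbf{Step I. The construction.} Let $\phi$ be the convex function that vanishes on $(-\infty,\tau]$ and satisfies $\phi''(t)=\lambda\zeta(\tau(t-\tau))$. For a standard Gaussian scalar $g$, put
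\[
h(a)=\E\phi''(ag)=\lambda\int_0^1\zeta'(t)\,\Prob(ag>\tau+t/\tau)\,dt .
\]
The Mills ratio bounds give
\begin{equation}\label{eq:h}
c\lambda\tau^{-1}e^{-\tau^2/2}\le h(1)\le\lambda e^{-\tau^2/2},\qquad |(\log h)'(a)|\le C\tau^2\quad(\tfrac12\le a\le2).
\end{equation}
Integration by parts gives $0\le\E\phi'(ag)\le(a/\tau)\E[g\phi'(ag)]=a^2h(a)/\tau$.

Set $\mathsf M=d/(4h(1))$ and $p=2^{-d}\mathsf M$. Then
\begin{equation}\label{eq:M}
\mathsf Me^{-\tau^2/2}\le Cd\tau/\lambda,\qquad \mathsf M\le e^{CL},\qquad p\le1/3 .
\end{equation}
For $\sigma\in\{\pm1\}^d$, let $s_\Xi(\sigma)$ be the number $2\sigma^\top B\sigma$ clipped to $[-\frac12,\frac12]$. Draw independent Bernoulli variables $\xi_\sigma$ with means $p(1+s_\Xi(\sigma))$, and put
\[
U(x)=\sum_\sigma\xi_\sigma\,\phi\bigl(\sigma^\top x/\sqrt d\bigr).
\]
Let $y(x)=\tau^2(|x|^2/d-1)$ and $\chi=1-\zeta(y-2)$. Let $W$ be the radial function with $W(0)=0$ and $\nabla W(x)=\zeta(y(x)-1)x$. Then $W=0$ on $\{y\le1\}$, $\nabla^2W=I$ on $\{y\ge2\}$, and $0\preceq\nabla^2W\preceq C\tau^2I$ everywhere. For a large constant $C_3$, define
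\[
V=\tfrac38|x|^2+\chi U+C_3\lambda L^4W .
\]
Let $\mathcal B$ be the ball $\{y\le3\}$. For $x\in\mathcal B$ and uniform $\sigma$, Hoeffding's inequality gives
\begin{equation}\label{eq:cap}
\Prob_\sigma\bigl(\sigma^\top x/\sqrt d\ge\tau-1/\tau\bigr)\le\exp\Bigl(-\frac{\tau^2-2}{2(1+3/\tau^2)}\Bigr)\le Ce^{-\tau^2/2}.
\end{equation}

\textbf{Step II. Curvature.} Fix $x_0\in\mathcal B$ and a unit vector $v$. Let $\mathcal C$ be the set of $\sigma$ in the event \eqref{eq:cap} at $x_0$, and put $X_0=\sum_{\sigma\in\mathcal C}\xi_\sigma(\sigma^\top v)^2$. We have $\E_\sigma e^{(\sigma^\top v)^2/4}\le\sqrt2$. H\"older's inequality with exponent $\tau^2$ gives
\[
\E_\sigma\bigl[1_{\mathcal C}\,e^{(\sigma^\top v)^2/(4\tau^2)}\bigr]\le\sqrt2\,\Prob_\sigma(\mathcal C)^{1-1/\tau^2}\le Ce^{-\tau^2/2}.
\]
By independence of the $\xi_\sigma$ and \eqref{eq:M},
\[
\E e^{X_0/(4\tau^2)}\le\exp\bigl(C\mathsf Me^{-\tau^2/2}\bigr)\le e^{Cd\tau}.
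\]
Take a $(1/\tau)$-net of $\mathcal B$ and a $(1/4)$-net of the unit sphere. There are at most $e^{CdL}$ pairs $(x_0,v)$. So with probability at least $0.995$, we have $X_0\le CdL^2$ for all of them.

If $|x-x_0|\le1/\tau$, then $\nabla^2U(x)\preceq(\lambda/d)\sum_{\sigma\in\mathcal C}\xi_\sigma\sigma\sigma^\top$. On the above event, therefore, $0\preceq\nabla^2U\preceq\Lambda I$ on $\mathcal B$, with $\Lambda=C\lambda L^2$. Since $U$ vanishes near the origin, also $|\nabla U|\le C\Lambda\sqrt d$ and $U\le C\Lambda d$ on $\mathcal B$. Moreover $|\nabla\chi|\le C\tau^2/\sqrt d$ and $\|\nabla^2\chi\|\le C\tau^4/d$. Hence
\[
\|\nabla^2(\chi U)-\chi\nabla^2U\|\le C\lambda L^4\,1_{\{2\le y\le3\}} .
\]
For large $C_3$, the Hessian of the last term of $V$ dominates this error. Thus $\frac34I\preceq\nabla^2V\preceq C\lambda L^5I$. For large $C_2$ this gives $V\in\mathcal V'(d,\kappa)$.

\textbf{Step III. Moments.} First consider the moments $m_U,\Gamma_U$ of $U$ under $\N(0,\Sigma_\Xi)$. Put $a_\sigma=(\sigma^\top\Sigma_\Xi\sigma/d)^{1/2}$, so that $|a_\sigma-1|\le1/\tau^2$. Then
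\[
m_U=\sum_\sigma\xi_\sigma\,\E\phi'(a_\sigma g)\frac{\sigma}{\sqrt d},\qquad \Gamma_U=\sum_\sigma\xi_\sigma\,h(a_\sigma)\frac{\sigma\sigma^\top}{d}.
\]
By the symmetry $\sigma\mapsto-\sigma$, we have $\E m_U=0$. Define $\epsilon(\sigma)$ by
\[
(1+s_\Xi(\sigma))\,h(a_\sigma)/h(1)=1+2\sigma^\top B\sigma+\epsilon(\sigma).
\]
Since $\E_\sigma[(\sigma^\top B\sigma)\sigma\sigma^\top]=2B$, the choice of $\mathsf M$ gives
\[
\E\Gamma_U=\tfrac14I+B+\tfrac14\E_\sigma[\epsilon(\sigma)\sigma\sigma^\top].
\]
We bound $\epsilon$ in the $L^2$ norm of the uniform measure on the cube, denoted $\|\cdot\|_2$. By the Hanson--Wright inequality, the clipping error has norm at most $C\omega e^{-c/\omega}$. This is at most $C\omega/d$ when $c_1$ is small. By \eqref{eq:h}, $|h(a_\sigma)/h(1)-1|\le C\tau^2|a_\sigma^2-1|$. Since $\tr B=0$,
\[
\|a_\sigma^2-1\|_2\le\frac{|\tr(\Sigma_\Xi-I)|+\sqrt2\,\|\Sigma_\Xi-I\|_F}{d}\le\frac{C\omega}{d}.
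\]
So $\|\epsilon\|_2\le C\omega L/d$. The functions $\sigma_i\sigma_j$, $i<j$, are orthonormal, and thus
\[
\|\E_\sigma[\epsilon(\sigma)\sigma\sigma^\top]\|_F\le\sqrt{d+2}\,\|\epsilon\|_2\le C\omega L/\sqrt d\le\omega/1000 .
\]
The total variance of $(m_U,\Gamma_U)$ over the $\xi_\sigma$ is at most
\[
C\mathsf Mh(1)^2\le Cd\kappa e^{-2L}\le C\eps/d .
\]
So with probability at least $0.995$, we have $|m_U|+\|\Gamma_U-\frac14I-B\|_F\le\omega/200$.

It remains to compare $V$ with $\frac38|x|^2+U$. Their difference vanishes on $\{y\le1\}$. With probability at least $0.995$, we have $\sum_\sigma\xi_\sigma\le C\mathsf M$. On this event and that of Step II, the difference has Hessian of norm at most $e^{CL}$ and gradient of norm at most $e^{CL}|x|$. Since $\|\Sigma_\Xi\|\le1+1/(4\tau^2)$, the chi-square tail bound gives $\Prob(y(X)>1)\le e^{-cd/\tau^4}$ for $X\sim\N(0,\Sigma_\Xi)$. The difference therefore changes the moments by at most $e^{CL-cd/L^2}$. For large $C_1$ this is at most $\omega/200$. Condition (i) of Lemma~\ref{lem:assouad} follows.

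\textbf{Step IV. Information.} Outside $\mathcal B$ the potential is deterministic. Near a point $x\in\mathcal B$, it is determined by those $\xi_\sigma$ with $\sigma^\top x/\sqrt d\ge\tau$. By \eqref{eq:cap}, there are at most $C2^de^{-\tau^2/2}$ of them. So $N$ adaptive queries can be simulated by adaptively reading at most $CN2^de^{-\tau^2/2}$ distinct bits.

Flipping one sign of $\Xi$ changes each $s_\Xi(\sigma)$ by at most $8b$. The means of the bits lie in $[p/2,1/2]$. The KL divergence between the two laws of any one bit is thus at most $(8bp)^2/(p/4)=256pb^2$. By the chain rule and \eqref{eq:M},
\[
\KL(\mathsf P_\Xi\,\|\,\mathsf P_{\Xi^e})\le CNb^2\mathsf Me^{-\tau^2/2}\le\frac{CN\eps\tau}{\lambda d}\le\frac{CN\eps L^6}{\kappa d}.
\]
This is at most $1/50$ for small $c$, which is condition (ii).
\end{proof}

\subsection{Removing the Restriction on the Accuracy}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
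Return to $L=\log(e\kappa d/\eps)$ and $0<\eps\le1$. Put
\[
k=\lceil100L^2/c_1\rceil,\qquad d'=\lfloor d/k\rfloor,\qquad \eps'=100\eps/k .
\]
If $d\ge CL^5$, then $(d',\kappa,\eps',L)$ satisfies \eqref{eq:standing}.

Let $\mathcal P$ be any distribution on $\mathcal V'(d',\kappa)$. Given an unknown potential drawn from $\mathcal P$, place it in a uniformly random one of $k$ disjoint blocks of coordinates. Fill the other blocks with independent draws from $\mathcal P$. Use the potential $x_i^2/2$ on each remaining coordinate. The sum lies in $\mathcal V'(d,\kappa)$, and a query to it costs one query of the same order to the unknown potential. Run the given algorithm on the sum, and return the marginal of its output on the chosen block.

By the optimality conditions, the optimal Gaussian for the sum is the product of the optimal Gaussians for the blocks. The squared Wasserstein distance between two laws is at least the sum of the squared distances between their block marginals. So whenever the given algorithm succeeds, at least $99\%$ of its block marginals are successful at accuracy $\eps'$. The position of the chosen block is independent of the assembled potential and of the output. The new algorithm therefore succeeds with probability at least $0.99\cdot\frac23>0.65$.

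Thus no distribution is $N$-hard for the parameters $(d',\kappa,\eps')$. Proposition~\ref{prop:field} gives
\[
N\ge\frac{c\,(d')^{3-r}}{L^3\eps'}\ge\frac{c\,d^{3-r}}{L^{7-2r}\eps}.
\]
If $\kappa\ge C_2L^5$, Proposition~\ref{prop:facets} gives $N\ge c\kappa d'/(L^6\eps')\ge c\kappa d/(L^6\eps)$. If $\kappa<C_2L^5$, we use the displayed bound with $r=2$, which also applies to queries of lower order. It gives $N\ge cd/(L^3\eps)\ge c\kappa d/(L^8\eps)$. In all cases $N\ge cL^{-8}(\kappa d+d^{3-r})/\eps$.
\end{proof}

\end{document}
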